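\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\U}{\mathbb U}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tr}{^\top}

\begin{document}

\title{Statistical and computational rates for a semiparametric threshold regression model with several covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear regression model is often trusted only beyond an unknown threshold. We consider the model $Y=r(X)+\varepsilon$ with $d$ covariates, where $r(x)=\alpha_0+\beta_0\tr x$ when an unknown index $w_0\tr x$ exceeds an unknown threshold, and $r$ is arbitrary elsewhere. For standardized log-concave covariates and a linear region of probability above one half, the minimax rate for $(\alpha_0,\beta_0)$ is $(d/n)^{1/2}$, as if the region were known. Limits on computation change the exponent. For normal covariates and errors of constant variance, we construct a polynomial-time estimator with rate $(d/n)^{1/4}$. This holds for all $n$ when the nonlinear region is small, and for $n$ above a fixed power of $d$ otherwise. We prove that, for $n$ polynomial in $d$, neither efficient statistical query algorithms nor $U$-statistics of order $d^{1-\xi}$, $\xi>0$, improve this rate by any power of $d$. When the error variance may depend on the covariates, the minimax rate is unchanged, but no estimator in either class is uniformly consistent.
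\end{abstract}

\section{Introduction}

Linear models are easy to interpret and can be fitted at the parametric rate, but they seldom hold over the whole range of the covariates. For a scalar covariate, \citet{BLRS} proposed to assume linearity only above an unknown threshold and to leave the regression function free below it. They estimate the threshold by penalizing the mean squared residual of the linear fit. They prove consistency, as well as asymptotic normality of the coefficients fitted beyond a fixed safety margin. The purpose of the model is to learn the linear law in the region where it is valid.

Their examples call for more than one covariate. The concentration at which the Beer--Lambert law breaks down depends on the solution and on the experimental conditions, and ozone levels depend on temperature and radiation as well as on wind. If the threshold varies linearly with the other covariates, the linear law holds on an unknown half-space. Scanning the $n$ candidate thresholds, which is trivial for one covariate, then becomes a search over exponentially many subsamples. This paper asks how much accuracy is lost by not knowing the half-space, with and without a limit on computation.

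We first recall some related work. The scalar problem of locating the point where a curve leaves a baseline is studied by \citet{MBS}, \citet{VD} and \citet{HNS}, among others. Thresholds on an unknown index appear in \citet{SL} and \citet{LLSS}, with a linear model on both sides. Conditional linear regression \citep{CJ} looks for a subpopulation, described by Boolean attributes, on which some linear rule has small loss. \citet{ILZ} recover a box on which a linear model holds, assuming that the conditional variance is much larger outside it. We impose no such separation, and the difficult cases turn out to be those where the departure from linearity is small.

Observations outside the half-space may also be regarded as vertical outliers. For response outliers without geometric structure, \citet{DGKPX} show that efficient statistical query algorithms cannot make the error smaller than a multiple of the contamination fraction. Another gap between statistical and computational efficiency, for contamination independent of the covariates, is given by \citet{DGKLP}. The closest work in terms of geometry is \citet{DRZ}, on classification when one label never occurs on an unknown half-space. To our knowledge, rates for the coefficients of the present model have not been obtained for $d>1$.

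Our results are summarized below for normal covariates, a linear region of sufficiently large fixed probability, and $n$ polynomial in $d$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & constant error variance & general error variance\\
\hline
all estimators & $(d/n)^{1/2}$ & $(d/n)^{1/2}$\\
feasible estimators & $(d/n)^{1/4}$ & no uniform consistency\\
\hline
\end{tabular}
\end{center}
The upper bound in the second row is attained in polynomial time. The lower bounds in that row are proved for statistical query algorithms and for a class containing all low-degree polynomials, the two usual surrogates for polynomial time. The bound $(d/n)^{1/4}$ is matched up to an arbitrarily small power of $d$.

The exponent $1/4$ has a simple explanation. A departure from linearity of size $\delta$ changes the conditional mean of the residuals by $\delta$ and that of their squares by $\delta^2$. The first effect is larger, but it has a sign and can be made to cancel against every polynomial of low degree. The second is non-negative and vanishes on the half-space, so it points towards the threshold as soon as $\delta^2$ exceeds the sampling error $(d/n)^{1/2}$. Hence the mean squared residual used by \citet{BLRS} leads to the best feasible rate. Their assumption of independent errors does not affect the minimax rate, but through the constant variance it makes feasible estimation possible.

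Section \ref{sec:model} presents the model and the estimators, and Section \ref{sec:rates} gives their rates. Section \ref{sec:lower} contains the computational lower bounds, and Section \ref{sec:final} some final comments. The proofs are collected in the Appendix.

\section{The linear component and its estimation}\label{sec:model}

\subsection{The threshold model with several covariates}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\R^d\times\R$, with $n\ge d$. Write $\tX=(1,X\tr)\tr$, $|\cdot|$ for the Euclidean norm and $\|W\|_q=(\E|W|^q)^{1/q}$. For $E\subset\R^d$, we abbreviate $\I_{\{X\in E\}}$ and $\Pp(X\in E)$ by $\I_E$ and $\Pp(E)$. The model is
\begin{equation}\label{eq:model}
Y=r(X)+\varepsilon,\qquad r(x)=\alpha_0+\beta_0\tr x\quad\text{for }x\in H_0=\{x:w_0\tr x>u_0\},
\end{equation}
where $\theta_0=(\alpha_0,\beta_0\tr)\tr$, the unit vector $w_0$ and the threshold $u_0$ are unknown. Outside $H_0$, no smoothness, shape or separation from the linear function is required of $r$. We use the following assumptions, where $M\ge3$ and $\eta\in(1/2,1)$ are known.

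\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{C1} $\E(\varepsilon\mid X)=0$ and $\|Y\|_8\le M$.
\item\label{C2} $X$ has a log-concave density, mean zero and identity covariance matrix.
\item\label{C3} $\Pp(H_0)\ge\eta$.
\item\label{C4} $\E(\varepsilon^2\mid X)=\sigma^2$ for an unknown constant $\sigma^2$.
\item\label{C5} $X\sim\mathcal N(0,I_d)$.
\end{enumerate}

Assumption \ref{C4} holds when $\varepsilon$ is independent of $X$, and \ref{C5} implies \ref{C2}. The restriction $\eta>1/2$ is needed to identify $\theta_0$, as the function $r(x)=\I_{\{x_1>0\}}$ shows. Corollary \ref{cor} removes it when the orientation of $H_0$ is roughly known. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $M$ and $\eta$, whose values may change.

We need some standard consequences of \ref{C2}; see \citet{LV} and \citet{CW}. There is an absolute constant $C_0\ge1$ such that, for unit vectors $a\in\R^{d+1}$, $w\in\R^d$ and all $s>0$,
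\begin{equation}\label{eq:lc}
\|a\tr\tX\|_8\le C_0,\qquad \Pp(|a\tr\tX|\le s)\le C_0s,\qquad \frac1e\le\Pp(w\tr X\ge0)\le1-\frac1e,
\end{equation}
and the density of $w\tr X$ is at most one. Taking $s=\Pp(E)/(2C_0)$ gives, for every Borel set $E$,
\begin{equation}\label{eq:sb}
\E\{(a\tr\tX)^2\,\I_E\}\ge \Pp(E)^3/(8C_0^2).
\end{equation}

Let $R_\theta=Y-\theta\tr\tX$ and $\rho_\theta=r(X)-\theta\tr\tX$. For $t\in\R^d$ let $A(t)=\{x:t\tr x\ge0\}$, so that $\Pp\{A(t)\}\ge1/e$. We consider two population criteria,
\[
\Psi(\theta,H)=\sup_{|a|\le1,\;H'}\big|\E(R_\theta\,a\tr\tX\,\I_{H\cap H'})\big|,\qquad
\ell(\theta,t)=\E\{R_\theta^2\mid X\in A(t)\},
\]
where $H$ and $H'$ are open half-spaces. The first is based on cumulative residuals, as in the model checks of \citet{Stute}. The second is the analogue of the loss of \citet{BLRS}.

\begin{lemma}\label{lem:basic}
Assume \ref{C1} to \ref{C3}.
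\begin{enumerate}[label=\alph*)]
\item $|\theta_0|\le\Delta_0$, where $\Delta_0=8C_0M$.
\item $\Psi(\theta_0,H_0)=0$, and $\Psi(\theta,H)\ge c\,|\theta-\theta_0|$ whenever $\Pp(H)\ge1/2$.
\item If \ref{C4} holds, then $\ell(\theta,t)=\sigma^2+\E\{\rho_\theta^2\mid X\in A(t)\}$. If also $u_0\le-\tau$ for some $\tau\in(0,1]$, then for $|t|\le1$ and $v\in\R$,
\[
(t-w_0)\tr\E\{(R_\theta^2-v)X\,\I_{A(t)}\}\ \ge\ \frac\tau e\{\ell(\theta,t)-\sigma^2\}-2C_0^2|\theta-\theta_0|^2-2|v-\sigma^2|.
\]
\end{enumerate}
\end{lemma}

By part c), a half-space with a large loss supplies an estimable direction along which $t$ approaches $w_0$, although $\ell$ is not convex in $t$.

\subsection{The estimators}

Let $\Pp_n$ be the empirical mean operator and $[z]_\lambda=\max\{-\lambda,\min(z,\lambda)\}$. With $\lambda=(n/d)^{1/6}$, put
\[
\Psi_n(\theta,H)=\sup_{|a|\le1,\;H'}\big|\Pp_n[R_\theta\,a\tr\tX\,\I_{H\cap H'}]_\lambda\big|.
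\]
The first estimator $(\widehat\theta_n,\widehat H_n)$ minimizes $\Psi_n$, up to $1/n$, subject to $|\theta|\le\Delta_0$ and $\Pp_n\I_H\ge(2\eta+1)/4$. It requires a search over all half-spaces.

The second estimator $\widetilde\theta_n$ avoids this search. Let $\Phi$ be the standard normal distribution function. We distinguish two cases.
\begin{enumerate}[label=(\alph*)]
\item $\eta\ge\eta_*$, where $\eta_*\in[0.9,1)$ is an absolute constant fixed in the proof of Proposition \ref{prop}. We set $\tau=1/4$ and $k=1$.
\item \ref{C5} holds. We set $\tau=\min\{1/4,\Phi^{-1}(\eta)\}$, and $k=k(\eta)$ is given by Lemma \ref{lem:hermite} with $\kappa=1/2$ and $B$ as below.
\end{enumerate}
In both cases $u_0\le-\tau$. In case (a), this follows from $\Pp(w_0\tr X>-1/4)\le1-1/e+1/4<0.9$. Let
\[
B=2+e(2C_0^2+3)/\tau,\qquad m=\lceil4(B+1)\rceil .
\]
A \emph{stage} starts from guesses $\theta$ and $s$ for $\theta_0$ and $\sigma^2$, and an accuracy $\Delta$. Each of its three steps uses a new block of $N$ observations.

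\begin{description}
\item[Step 1.] For each $v\in\{s+j\Delta^2:j=-m,\dots,m\}$, start from $t_1=0$ and compute
\[
G_i=\{(Y_i-\theta\tr\tX_i)^2-v\}X_i\,\I_{\{t_i\tr X_i\ge0\}},\qquad t_{i+1}=\Pi\{t_i-(dN)^{-1/2}G_i\},
\]
where $\Pi$ is the projection onto the unit ball. Keep $t_1,\dots,t_N$ as candidates.
\item[Step 2.] Let $\widehat t$ be a candidate minimizing $\widehat\ell(\theta,t)=\Pp_N(R_\theta^2\I_{A(t)})/\Pp_N\I_{A(t)}$, with $0/0=\infty$. Put $s'=\widehat\ell(\theta,\widehat t\,)$.
\item[Step 3.] In case (a), let $\theta'$ be the least squares estimator based on the observations in $A(\widehat t\,)$. In case (b), let $\theta'$ be the output of Lemma \ref{lem:hermite}, which fits a polynomial of degree $k$ to the residuals and then searches in a subspace of bounded dimension.
\end{description}

Given $p\in(0,1)$, start from $\theta=0$ and $s=0$ and run stages $j=0,\dots,J-1$ with
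\begin{equation}\label{eq:sched}
\Delta_j=2^{-j}\Delta_0,\qquad N_j=\big\lceil C_1p^{-2}\,2^{J-j}(d\Delta_j^{-4}+d^k\Delta_j^{-2})\big\rceil,
\end{equation}
passing $(\theta',s')$ to the next stage. Here $C_1$ is a large constant depending on $M$ and $\eta$, and $J\ge0$ is the largest integer with $3\sum_{j<J}N_j\le n$. The final value of $\theta$ is $\widetilde\theta_n$.

\section{Asymptotic properties}\label{sec:rates}

The bounds of this section hold for every $n\ge d$, uniformly over $r$. The first shows that ignorance of $H_0$ costs only a constant factor, whether or not the error variance is constant.

\begin{theorem}\label{thm:minimax}
Under \ref{C1} to \ref{C3}, $\E|\widehat\theta_n-\theta_0|\le C(d/n)^{1/2}$. Conversely, every estimator has expected error at least $c\,(d/n)^{1/2}$ under some law satisfying \ref{C1} to \ref{C5}.
\end{theorem}

The rate of $\widetilde\theta_n$ follows from the fact that each stage halves the error.

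\begin{proposition}\label{prop}
Assume \ref{C1} to \ref{C4} and one of the cases (a) or (b). Let $\Delta\le\Delta_0$, $|\theta-\theta_0|\le\Delta$ and $|s-\sigma^2|\le m\Delta^2$. With probability at least $1-C\{(d\Delta^{-4}+d^k\Delta^{-2})/N\}^{1/2}$,
\[
|\theta'-\theta_0|\le\Delta/2\qquad\text{and}\qquad|s'-\sigma^2|\le m(\Delta/2)^2 .
\]
\end{proposition}

\begin{theorem}\label{thm:poly}
Assume \ref{C1} to \ref{C4}. There is a constant $C_p$, depending only on $M$, $\eta$ and $p$, such that the following bounds hold with probability at least $1-p$.
\begin{enumerate}[label=(\alph*)]
\item If $\eta\ge\eta_*$, then $|\widetilde\theta_n-\theta_0|\le C_p(d/n)^{1/4}$.
\item If \ref{C5} holds, then for every $\eta>1/2$, $|\widetilde\theta_n-\theta_0|\le C_p\{(d/n)^{1/4}+(d^k/n)^{1/2}\}$. The first term dominates when $n\ge d^{2k-1}$.
\end{enumerate}
The estimator requires $O(n^2d)$ arithmetic operations in case (a), and polynomially many in $n$ and $d$ in case (b).
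\end{theorem}

In the scalar model one knows that linearity holds for large values of the covariate, and the linear region may have any positive probability. A similar piece of information has the same effect here.

\begin{corollary}\label{cor}
Assume \ref{C1} and \ref{C5}. Instead of \ref{C3}, assume that $\Pp(H_0)\ge\eta_1$ and that the first coordinate of $w_0$ is at least $\omega$, for known $\eta_1,\omega\in(0,1)$. Then some estimator has error at most $C'(d/n)^{1/2}$ with probability at least $1-p$. Under \ref{C4}, a polynomial-time estimator has error at most $C'(d/n)^{1/4}$ with probability at least $1-p$. The constant $C'$ depends only on $M,\eta_1,\omega$ and $p$.
\end{corollary}

\section{Limits of feasible estimators}\label{sec:lower}

We now show that the exponent $1/4$ cannot be improved in two classes of procedures.

A \emph{query estimator} \citep{Kearns,FGRVX} uses the data only through approximate expectations. It chooses measurable functions $\phi:\R^{d+1}\to[-1,1]$, adaptively and possibly at random. For each one it receives a number, which is \emph{admissible} under the law $P$ if it differs from $\E_P\phi$ by at most
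\[
\operatorname{tol}_P(\phi)=\{\Var_P(\phi)/n\}^{1/2}+1/n .
\]
This is the accuracy of a sample mean in Bernstein's inequality. Moment methods, gradient methods and the EM algorithm can be written in this form. So can $\widetilde\theta_n$, with polynomially many queries and the same rate (Remark \ref{rem:sq}).

An \emph{estimator of order $D$} has the form $\sum_{|I|\le D}T_I(Z_i:i\in I)$, where $I\subset\{1,\dots,n\}$ and the $T_I$ are measurable functions of at most polynomial growth. These are functions of low coordinate degree \citep{Kun}. They include the $U$-statistics of order $D$ with such kernels and all polynomials of degree $D$ in the data, the class studied by \citet{SW}.

\begin{theorem}\label{thm:lower}
Fix $\eta\in(1/2,1)$ and $\xi\in(0,1/4]$. Let $d\ge d_0(\eta,\xi)$ and $d\le n\le d^{1/\xi}$. Define $\delta$ and $\mathcal P$ in either of the following ways.
\begin{enumerate}[label=(\alph*)]
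\item $\delta=d^{-\xi}(d/n)^{1/4}$, and $\mathcal P$ consists of the laws satisfying \ref{C1} to \ref{C5} with $\varepsilon\sim\mathcal N(0,1)$ independent of $X$.
\item $\delta>0$ is a suitable constant depending only on $\eta$ and $\xi$, and $\mathcal P$ consists of the laws satisfying \ref{C1}, \ref{C3} and \ref{C5}.
\end{enumerate}
Then the following hold, even if it is known that $|r|\le1$, $\beta_0=0$ and $\alpha_0\in\{0,\delta\}$.
\begin{enumerate}[label=(\roman*)]
\item For every query estimator $\widehat\alpha$ making at most $\exp(d^\xi)$ queries, there are a law in $\mathcal P$ and admissible answers for which $\Pp(|\widehat\alpha-\alpha_0|\ge\delta/2)\ge1/3$.
\item Every estimator $\widehat\alpha$ of order $D\le d^{1-\xi}$ satisfies $\sup_{\mathcal P}\E(\widehat\alpha-\alpha_0)^2\ge\delta^2/9$.
\end{enumerate}
\end{theorem}

For instance, let $\eta\ge\eta_*$ and $n=d^5$, and assume \ref{C4}. The minimax error is of order $d^{-2}$, whereas the best error of a query estimator with polynomially many queries is $d^{-1+o(1)}$. The gap is present however small the fixed probability $1-\eta$ may be.

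\begin{remark}
In case (b), the constant $\delta$ must depend on $\xi$. Indeed, Lemma \ref{lem:hermite} does not use \ref{C4}. Applied with $\theta=0$, $t=0$, $\Delta=\Delta_0$ and $B=1$, it reaches any fixed accuracy in polynomial time from $O(d^k)$ observations. Theorem \ref{thm:lower} shows that, in both classes, the exponent $k$ has to diverge as the target error tends to zero.
\end{remark}

The proof hides the direction $w_0$ by matching moments, following \citet{DKS} and \citet{DRZ}. In case (a) an additional difficulty arises. By Lemma \ref{lem:basic}c), the squared residuals must carry information on $w_0$ at degree one, so both hypotheses can be easy to distinguish from pure noise. We are thus comparing two planted laws, a type of problem studied for other models by \citet{SGSW}. For part (ii), we condition on all but $D$ or fewer observations, and show that two draws of $w_0$ from the resulting posterior distribution are still nearly orthogonal.

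\section{Final comments}\label{sec:final}

With several covariates, not knowing where a linear law is valid does not change its minimax rate. Within the two classes of Section \ref{sec:lower}, it raises the sample size needed for accuracy $\delta$ from $d/\delta^2$ to essentially $d/\delta^4$ or more, and $d/\delta^4$ suffices in polynomial time under the conditions of Theorem \ref{thm:poly}.

Theorem \ref{thm:lower} is unconditional for those two classes, but it is only evidence about general polynomial-time algorithms. A reduction from a standard hardness assumption would be of interest. We do not know whether the second term in Theorem \ref{thm:poly}(b) is necessary when $\eta$ is near $1/2$, nor the optimal feasible rate under the side information of Corollary \ref{cor}. Finally, our constants are not optimized, $\eta_*$ is close to one, and we make no claim about performance in small samples.

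\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:basic}}

a) By \eqref{eq:sb}, $M^2\ge\E\{r^2(X)\I_{H_0}\}\ge|\theta_0|^2/(64C_0^2)$.

b) The first claim holds because $R_{\theta_0}=\varepsilon$ on $H_0$. For the second, take $H'=H_0$ and $a=(\theta_0-\theta)/|\theta_0-\theta|$. The expectation defining $\Psi$ equals $|\theta-\theta_0|\,\E\{(a\tr\tX)^2\I_{H\cap H_0}\}$. Since $\Pp(H\cap H_0)\ge\eta-1/2$, the claim follows from \eqref{eq:sb}.

c) The formula for $\ell$ follows from $\E(R_\theta^2\mid X)=\rho_\theta^2+\sigma^2$. As $\E|(t-w_0)\tr X|\le2$, the left side of the inequality is at least
\[
\E\{\rho_\theta^2\,(t-w_0)\tr X\,\I_{A(t)}\}-2|v-\sigma^2|.
\]
On $A(t)$ we have $(t-w_0)\tr X\ge-w_0\tr X\ge\tau-(\tau+w_0\tr X)_+$. If $\tau+w_0\tr X>0$, then $X\in H_0$ and $\rho_\theta=(\theta_0-\theta)\tr\tX$. Hence
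\[
\E\{\rho_\theta^2(\tau+w_0\tr X)_+\}\le\|(\theta_0-\theta)\tr\tX\|_4^2\,\|\tau+w_0\tr X\|_2\le2C_0^2|\theta-\theta_0|^2 .
\]
Finally, $\E(\rho_\theta^2\I_{A(t)})\ge\{\ell(\theta,t)-\sigma^2\}/e$. \qed

\subsection{Some preliminary results}

We use two maximal inequalities, in which $C$ is absolute. If $\mathcal F$ is a VC-subgraph class of dimension at most $v\ge1$ with envelope $F$, then \citep[Theorems 2.6.7 and 2.14.1]{VW}
\begin{equation}\label{eq:vc1}
\E\sup_{f\in\mathcal F}|\Pp_Nf-\E f|\le C\|F\|_2(v/N)^{1/2}.
\end{equation}
If, in addition, $\mathcal F$ consists of indicators of sets of probability at most $q\le1$, then \citep[Corollary 5.1]{CCK}
\begin{equation}\label{eq:vc2}
\E\sup_{f\in\mathcal F}|\Pp_Nf-\E f|\le C\big[\{vq\log(e/q)/N\}^{1/2}+v\log(e/q)/N\big].
\end{equation}
All classes below are described by a bounded number of polynomial inequalities of bounded degree in $O(d)$ parameters. Their dimension is therefore $O(d)$ \citep{GJ}.

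The next lemma provides Step 3 in case (b). The reduction of dimension through the gradients of a polynomial fit is due to \citet{DKKTZ}. As usual, we count the eigendecomposition of a matrix as a polynomial-time operation.

\begin{lemma}\label{lem:hermite}
Assume \ref{C1}, \ref{C3} and \ref{C5}, and fix $B\ge1$ and $\kappa\in(0,1)$. There are an integer $k=k(\eta,B,\kappa)\ge1$ and a polynomial-time procedure with the following property. Given $N$ observations and $\theta,t,\Delta$ with
\[
|\theta-\theta_0|\le\Delta\le\Delta_0,\qquad \E(\rho_\theta^2\I_{A(t)})\le B\Delta^2,
\]
it returns $\theta'$ such that $\Pp(|\theta'-\theta_0|>\kappa\Delta)\le Cd^k/(N\Delta^2)$. Here $C$ may also depend on $B$ and $\kappa$.
\end{lemma}

\begin{proof}
Write $A=A(t)$, $h=\rho_\theta\I_A/\Delta$ and $b_0=(\theta_0-\theta)/\Delta$. Let $H(w)=\{x:w\tr x>-\tau\}$, with $\tau$ as in case (b). Then $\|h\|_2\le B^{1/2}$, $|b_0|\le1$, and $h=b_0\tr\tX\I_A$ on $H(w_0)\subset H_0$. Consider the test functions
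\[
\phi_{a,w,w'}=a\tr\tX\,\I_{H(w)\cap H(w')},\qquad|a|\le1,\quad|w|=|w'|=1,
\]
all of $L^2$ norm at most one. Fix $\gamma\in(0,1)$, to be chosen at the end.

\emph{Polynomial approximation.} Each test function depends on at most three directions. In dimension at most three, the test functions form a compact subset of $L^2$. By rotation invariance and the density of polynomials, there is $k=k(\tau,\gamma)$ such that every test function is within $\gamma$ of a polynomial of degree at most $k$.

Let $h_k$ be the projection of $h$ onto these polynomials. Estimate its coefficient on each orthonormal Hermite polynomial $\mathsf h$ of degree at most $k$ by $\Pp_N(R_\theta\I_A\mathsf h)/\Delta$, and call the resulting polynomial $\widehat h$. There are at most $(d+1)^k$ coefficients, $\|\mathsf h\|_4\le3^{k/2}$ and $\|R_\theta\|_4\le C$. Thus $\E\|\widehat h-h_k\|_2^2\le Cd^k/(N\Delta^2)$, and $\|\widehat h-h_k\|_2\le\gamma$ with the required probability. We work on this event, and from now on expectations concern $X$ only. In particular $\|\widehat h\|_2\le B^{1/2}+1$; when this inequality fails, the procedure returns $\theta$.

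\emph{Reduction of dimension.} The matrix $\Gamma=\E(\nabla\widehat h\,\nabla\widehat h\tr)$ has trace at most $k\|\widehat h\|_2^2$. Let $V$ be spanned by $t$ and the eigenvectors of $\Gamma$ with eigenvalue above $\gamma^2$. Then $\dim V\le1+k(B^{1/2}+1)^2/\gamma^2$. Let $X_V$ be the projection of $X$ onto $V$ and $q=\E(\widehat h\mid X_V)$. Both $\Gamma$ and the polynomial $q$ can be computed from the coefficients of $\widehat h$.

A test function $\phi$ depends only on $(X_V,X_W)$, for some $W\perp V$ with $\dim W\le3$. The Gaussian Poincar\'e inequality in $X_W$ and Jensen's inequality give
\[
|\E\{(\widehat h-q)\phi\}|^2\le\|\E(\widehat h\mid X_V,X_W)-q\|_2^2\le\E|\nabla_W\widehat h|^2\le3\gamma^2 .
\]
Also $|\E\{(h-h_k)\phi\}|\le B^{1/2}\gamma$ and $|\E\{(h_k-\widehat h)\phi\}|\le\gamma$. Therefore
\begin{equation}\label{eq:weak}
|\E\{(h-q)\phi\}|\le\gamma':=(B^{1/2}+3)\gamma\qquad\text{for every test function }\phi .
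\end{equation}

\emph{Search.} For $|b|\le1$ and $|w|=1$, let
\[
\Lambda(b,w)=\sup_{a,w'}\big|\E\{(q-b\tr\tX\I_A)\,\phi_{a,w,w'}\}\big|.
\]
The procedure finds $(b,w)$ minimizing $\Lambda$ up to $\gamma'$ and returns $\theta'=\theta+\Delta b$. The expectation is unchanged if an orthogonal map fixing $V$ pointwise is applied to $w$, $w'$ and the slope parts of $a$ and $b$. So $(b,w)$ may be restricted to $V$ plus at most two fixed directions, and $(a,w')$ to that space plus at most two more. The integrals then have bounded dimension, and $q$ has bounded degree and norm. Their modulus of continuity in the parameters does not depend on $d$, so a grid and a quadrature rule of bounded size suffice.

By \eqref{eq:weak}, $\Lambda(b_0,w_0)\le\gamma'$, and so $\Lambda(b,w)\le2\gamma'$. If $b\ne b_0$, take $w'=w_0$ and $a=(b_0-b)/|b_0-b|$. Using \eqref{eq:weak} again,
\[
|b_0-b|\;\E\{(a\tr\tX)^2\,\I_{A\cap H(w)\cap H(w_0)}\}\le3\gamma' .
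\]
The set $H(w)\cap H(w_0)$ contains all points whose projection onto the span of $w$ and $w_0$ has length less than $\tau$. These points form a symmetric set of probability at least $1-e^{-\tau^2/2}$, at least half of which lies in $A$. By \eqref{eq:sb}, the last expectation is bounded below by a positive constant depending only on $\tau$. For $\gamma$ small enough, $|b-b_0|\le\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

Let $\mathcal F$ consist of the functions $f=R_\theta a\tr\tX\I_{H\cap H'}$ with $|\theta|\le\Delta_0$ and $|a|\le1$. They satisfy $\|f\|_4\le C_2$, where $C_2=C_0(M+C_0\Delta_0)$. Hence $|\E f-\E[f]_\lambda|\le C_2^4\lambda^{-3}=C_2^4(d/n)^{1/2}$. Write
\[
[f]_\lambda=\int_0^\lambda(\I_{\{f>s\}}-\I_{\{f<-s\}})\,ds
\]
and apply \eqref{eq:vc2} for each $s$, with $q=\min\{1,(C_2/s)^4\}$. Integrating in $s$, we find that $\Xi=\sup_{\mathcal F}|\Pp_n[f]_\lambda-\E f|$ satisfies
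\[
\E\,\Xi\le C\{(d/n)^{1/2}+\lambda\log(e\lambda)\,d/n\}\le C(d/n)^{1/2}.
\]

By \eqref{eq:vc1} and Markov's inequality, $\sup_H|\Pp_n\I_H-\Pp(H)|\le(2\eta-1)/4$ with probability at least $1-C(d/n)^{1/2}$. On this event, $(\theta_0,H_0)$ satisfies the constraints and $\Pp(\widehat H_n)\ge1/2$. Lemma \ref{lem:basic}b) then gives
\[
c\,|\widehat\theta_n-\theta_0|\le\Psi_n(\widehat\theta_n,\widehat H_n)+\Xi\le\Psi_n(\theta_0,H_0)+\Xi+1/n\le2\,\Xi+1/n .
\]
Off this event the error is at most $2\Delta_0$. This proves the upper bound.

For the lower bound, take $Y=\beta\tr X+\varepsilon$ with independent standard normal $X$ and $\varepsilon$, and $\beta\in\{\pm(4n)^{-1/2}\}^d$. These laws have $\|Y\|_8\le3$. Changing one sign gives a Kullback--Leibler divergence of $1/2$ between the laws of the sample. By Assouad's lemma \citep[Section 2.7]{Tsy}, the maximal expected $\ell_1$ error is at least $c\,d\,n^{-1/2}$. The Euclidean error is at least $d^{-1/2}$ times the $\ell_1$ error. \qed

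\subsection{Proof of Proposition \ref{prop}}

Since $|\theta|\le2\Delta_0$, we have $\|R_\theta\|_8\le C$.

\emph{Step 1.} One of the values $v$ satisfies $|v-\sigma^2|\le\Delta^2$; we consider that run. Put $\gamma=(dN)^{-1/2}$ and $\overline G_i=\E(G_i\mid Z_1,\dots,Z_{i-1})$. As in the analysis of projected gradient descent \citep{Zin}, summing the inequalities
\[
|t_{i+1}-w_0|^2\le|t_i-w_0|^2-2\gamma\,G_i\tr(t_i-w_0)+\gamma^2|G_i|^2
\]
gives
\begin{equation}\label{eq:ogd}
\frac1N\sum_{i=1}^N\overline G_i\tr(t_i-w_0)\le U:=\frac1{2\gamma N}+\frac\gamma{2N}\sum_{i=1}^N|G_i|^2+\frac1N\Big|\sum_{i=1}^N(\overline G_i-G_i)\tr(t_i-w_0)\Big|.
\end{equation}
For a unit vector $w$, $\E\{(R_\theta^2-v)^2(w\tr X)^2\}\le\|R_\theta^2-v\|_4^2\,C_0^2\le C$. Thus $\E|G_i|^2\le Cd$, and the last sum in \eqref{eq:ogd} is a martingale whose increments have variance at most $C$. It follows that $\E U\le C(d/N)^{1/2}$. So $U\le\Delta^2$ except with probability at most $C\Delta^{-2}(d/N)^{1/2}$. When $U\le\Delta^2$, Lemma \ref{lem:basic}c) and \eqref{eq:ogd} show that some candidate satisfies
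\[
\ell(\theta,t_i)-\sigma^2\le\frac e\tau(2C_0^2+3)\Delta^2=(B-2)\Delta^2 .
\]

\emph{Step 2.} Apply \eqref{eq:vc1} to the numerator and the denominator of $\widehat\ell$, and recall that $\Pp\{A(t)\}\ge1/e$ and $\Delta\le\Delta_0$. We obtain $\sup_t|\widehat\ell(\theta,t)-\ell(\theta,t)|\le\Delta^2$, except with probability at most $C\Delta^{-2}(d/N)^{1/2}$. Then $0\le\ell(\theta,\widehat t\,)-\sigma^2\le B\Delta^2$. With $A=A(\widehat t\,)$, this gives
\begin{equation}\label{eq:clean}
\E(\rho_\theta^2\I_A)\le B\Delta^2,\qquad|s'-\sigma^2|\le(B+1)\Delta^2\le m(\Delta/2)^2 .
\end{equation}

\emph{Step 3.} Condition on the first two blocks. In case (b), the result follows from \eqref{eq:clean} and Lemma \ref{lem:hermite}, since $\min(1,x)\le x^{1/2}$. In case (a),
\[
\theta'-\theta_0=\{\Pp_N(\tX\tX\tr\I_A)\}^{-1}\,\Pp_N(R_{\theta_0}\tX\I_A).
\]
Let $s_0=1/(4eC_0)$. For every unit vector $a$, the event $\{X\in A,\ |a\tr\tX|>s_0\}$ has probability at least $3/(4e)$. By \eqref{eq:vc1}, all these events have empirical frequency at least $1/(2e)$, except with probability at most $C(d/N)^{1/2}$. The smallest eigenvalue of $\Pp_N(\tX\tX\tr\I_A)$ is then at least $c_1=s_0^2/(2e)$.

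The variable $\rho_{\theta_0}$ vanishes on $H_0$, and $\|\rho_{\theta_0}\I_A\|_2\le(B^{1/2}+1)\Delta$ by \eqref{eq:clean}. H\"older's inequality gives
\begin{equation}\label{eq:bias}
|\E(R_{\theta_0}\tX\I_A)|\le(B^{1/2}+1)\,C_0(1-\eta)^{1/4}\Delta .
\end{equation}
In case (a), both $B$ and $c_1$ are absolute constants. We fix $\eta_*\in[0.9,1)$ so that the right side is at most $c_1\Delta/4$ for $\eta\ge\eta_*$. By Chebyshev's inequality, $\Pp_N(R_{\theta_0}\tX\I_A)$ is within $c_1\Delta/4$ of its mean, except with probability at most $Cd/(N\Delta^2)$. Hence $|\theta'-\theta_0|\le\Delta/2$. \qed

\subsection{Proof of Theorem \ref{thm:poly} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
The initial values satisfy the assumptions of Proposition \ref{prop}, since $|\theta_0|\le\Delta_0$ and $\sigma\le M\le\Delta_0$. By \eqref{eq:sched}, stage $j$ is the first to fail with probability at most $CC_1^{-1/2}p\,2^{-(J-j)/2}$. Choose $C_1\ge\Delta_0^4$ so large that these bounds sum to at most $p$. Then $|\widetilde\theta_n-\theta_0|\le\Delta_J$ with probability at least $1-p$.

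The schedule with $J+1$ stages needs more than $n$ observations. Summing a geometric series,
\[
n<24\,C_1p^{-2}(d\Delta_J^{-4}+d^k\Delta_J^{-2}).
\]
This gives (b). It also gives (a), because $d\Delta_J^{-2}\le\Delta_0^2\,d\Delta_J^{-4}$. Since $N_j\ge d$, Steps 1 and 2 and the least squares fit cost $O(N_j^2d)$ operations, and Lemma \ref{lem:hermite} accounts for the remaining step.
\end{proof}

\begin{remark}\label{rem:sq}
The same rates are attained by a query estimator. If $\|g\|_2\le C$, the query $n^{-1/2}[g]_{\sqrt n}$ determines $\E g$ within $Cn^{-1/2}$. In Step 1, take $N=n$ and replace $G_i$ by such estimates of the coordinates of $\overline G_i$. Then $|G_i-\overline G_i|\le C(d/n)^{1/2}$, so $U\le C(d/n)^{1/2}$ in \eqref{eq:ogd}. In Step 2 and Lemma \ref{lem:hermite}, replace each average by a query.

For least squares, use queries to iterate the map $\vartheta\mapsto\vartheta+\E(R_\vartheta\tX\I_A)$ a number $O(\log n)$ of times. By \eqref{eq:sb} this map contracts by the factor $1-c_1$, and by \eqref{eq:bias} its fixed point is within $\Delta/4$ of $\theta_0$. Each iteration has error at most $C(1+|\vartheta|)(d/n)^{1/2}$. Thus every stage with $n\ge C(d\Delta^{-4}+d^k\Delta^{-2})$ succeeds, for all admissible answers.
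\end{remark}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $u_0\le\Phi^{-1}(1-\eta_1)$. Let $\mu=\{|\Phi^{-1}(1-\eta_1)|+\Phi^{-1}(\eta_*)\}/\omega$, and keep the $i$th observation with probability $\exp\{-(X_{i1}-2\mu)^2/2\}$. The overall acceptance probability is the constant $e^{-\mu^2}/\sqrt2$.

In the retained sample, the first covariate is $\mathcal N(\mu,1/2)$. The other covariates and the law of $Y$ given $X$ are unchanged, and $\|Y\|_8$ grows by at most a constant factor. The index $w_0\tr X$ is normal with mean at least $\omega\mu$ and variance at most one, so $H_0$ has probability at least $\eta_*$. Standardize the first covariate and apply Theorems \ref{thm:minimax} and \ref{thm:poly}(a), with failure probability $p/2$. If $n/d$ exceeds a large constant, the retained sample has at least $d$ observations and at least half its expected size, with probability at least $1-p/2$. Otherwise the estimator $0$ suffices, because $|\theta_0|$ is bounded by \eqref{eq:sb}.
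\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

In this section, constants depend only on $\eta$ and $\xi$, and $d$ is large. Let $l=\lceil16/\xi^2\rceil$ and let $\U$ be the uniform law on the unit sphere of $\R^d$. We use two standard facts. For $|v|\le1$ and $x\in(0,1)$ \citep[Lemma 2.2]{Ball},
\begin{equation}\label{eq:cap}
\U\{w:|w\tr v|>x\}\le2e^{-dx^2/2}.
\end{equation}
If $g\in L^2(\mathcal N(0,1))$ is orthogonal to the polynomials of degree less than $j$, its Hermite expansion gives, for unit vectors $w,w'$,
\begin{equation}\label{eq:mehler}
|\E\{g(w\tr X)g(w'^{\top}X)\}|\le\|g\|_2^2\,|w\tr w'|^j .
\end{equation}

\paragraph{The two hypotheses.}
Let $u_0=\Phi^{-1}(1-\eta)$. There is a polynomial $g$ of degree less than $l$ such that
\[
\psi=1-g\,\I_{[u_0-1,\,u_0]}
\]
is orthogonal, under $\mathcal N(0,1)$, to all polynomials of degree less than $l$. Indeed, this requirement is a linear system with a positive definite Gram matrix. Note that $\psi=1$ on $(u_0,\infty)$. Put $K=\sup|\psi|\ge1$ and $\chi=\I_{(-\infty,u_0]}$, and for a unit vector $w$ write $S=w\tr X$.

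We construct laws $P_{0,w}$ and $P_{1,w}$, with densities $L_{0,w}$ and $L_{1,w}$ with respect to a product law $Q=\mathcal N(0,I_d)\otimes Q_Y$. Writing $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$, they will satisfy:
\begin{enumerate}[label=\textbf{P\arabic*}]
\item\label{P1} $L_{0,w}=1+\chi(S)g_0(Y)\ge1/2$, where $\E_Qg_0=0$ and $n\|g_0\|^2\le Cd^{1-4\xi}$.
\item\label{P2} $O_w:=L_{1,w}-L_{0,w}=\psi(S)g_1(Y)+\varrho_w$, where $\|g_1\|\le1$ and $\|\varrho_w\|\le n^{-4}$.
\item\label{P3} $Q(L_{1,w}<1/2)\le1/(2n)$.
\end{enumerate}

In case (b), let $Q_Y$ be uniform on $\{-1,1\}$, $\delta=1/(2K)$, $L_{0,w}=1$ and $L_{1,w}=1+\delta\psi(S)Y$. The three properties are immediate. The regression function of $P_{i,w}$ is $i\delta\psi(S)$, so $P_{i,w}\in\mathcal P$ with $\alpha_0=i\delta$ and $\beta_0=0$.

In case (a), let $Q_Y=\mathcal N(0,1)$ and let $\iota_z$ be the unit mass at $z$. Let $\lambda_0,\dots,\lambda_l$ be the Lagrange polynomials of the nodes $0,\dots,l$, and put
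\[
\nu=\sum_{j=0}^l\lambda_j(1/b)\,\iota_{jb}-\iota_0 .
\]
This signed measure has the same moments of orders $0,\dots,l$ as $\iota_1-\iota_0$. Its total variation tends to zero as $b\to\infty$, and we fix $b$ so that it is at most $1/(2K)$. There is then a finitely supported symmetric probability measure $\pi\ge K|\nu|$, and $\pi+\psi(s)\nu$ is a probability measure for every $s$. Define $P_{i,w}$ by $Y=\delta\zeta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $(X,\zeta)$ and, given $X$,
\[
\zeta=i\quad\text{if }S>u_0,\qquad\qquad\zeta\sim\pi+i\,\psi(S)\,\nu\quad\text{if }S\le u_0 .
\]

For a finitely supported signed measure $\mu$, let $e_\mu(y)=\int\exp(\delta zy-\delta^2z^2/2)\,d\mu(z)$. The generating function of the Hermite polynomials gives
\begin{equation}\label{eq:gen}
\|e_\mu\|^2=\sum_{j\ge0}\frac{\delta^{2j}}{j!}\Big(\int z^j\,d\mu\Big)^2 .
\end{equation}
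Note that $\delta\le d^{-\xi}$. Property \ref{P1} holds with $g_0=e_{\pi-\iota_0}$. Indeed, by the symmetry of $\pi$, $\|g_0\|\le C\delta^2$ and $e_\pi\ge\int e^{-\delta^2z^2/2}d\pi\ge1/2$, while $n\delta^4=d^{1-4\xi}$. Property \ref{P2} holds with
\[
g_1=e_{\iota_1-\iota_0},\qquad\varrho_w=\chi(S)\psi(S)\,e_{\nu-\iota_1+\iota_0}(Y),
\]
because \eqref{eq:gen} gives $\|g_1\|\le C\delta$ and $\|\varrho_w\|\le C\delta^{l+1}\le Cn^{-16}$. Finally, $\zeta$ is bounded, so $L_{1,w}\ge1/2$ when $|Y|\le c/\delta$. This gives \ref{P3}.

\paragraph{Passing to a deterministic regression function.}
In case (a), $\zeta$ is not a function of $X$, so $P_{i,w}$ need not belong to $\mathcal P$. We claim that there are laws $P_{i,w,N}\in\mathcal P$, with $\alpha_0=i\delta$, $\beta_0=0$ and $|r|\le1$, such that
\begin{equation}\label{eq:pure}
\int F\,dP_{i,w,N}^{\otimes n}\longrightarrow\int F\,dP_{i,w}^{\otimes n}\quad(N\to\infty)\qquad\text{for every bounded measurable }F.
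\end{equation}
Let $z_1,z_2,\dots$ be the finitely many values of $\zeta$, let $p_j(x)$ be their conditional probabilities, and put $c_0=0$ and $c_j=p_1+\dots+p_j$. Define $\zeta_N(x)=z_j$ when the fractional part $\{Nx_1\}$ lies in $[c_{j-1}(x),c_j(x))$, and take $r=\delta\zeta_N$. Then $r=i\delta$ on $\{S>u_0\}$, $|r|\le C\delta\le1$ and $\|Y\|_8\le1+105^{1/8}<3$.

For a constant $c\in[0,1]$, the indicator of $\{Nx_1\}<c$ converges to $c$ in the weak$^*$ topology of $L^\infty$, by periodicity. The same then holds for simple functions $c(x)$, and for measurable ones by uniform approximation from above and below. Thus $\I_{\{\zeta_N=z_j\}}\to p_j$ in this topology. Products of such indicators in separate variables also converge, since product functions span a dense subspace of $L^1$. Integrating out the errors in $F$ now yields \eqref{eq:pure}. In case (b), we simply put $P_{i,w,N}=P_{i,w}$.

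\paragraph{Proof of (i).}
Let $g$ be as in \eqref{eq:mehler} and let $\|G(X)\|_2\le1$. We first show that, for $x\in(0,1)$,
\begin{equation}\label{eq:corr}
\U\big\{w:|\E\{G(X)g(w\tr X)\}|>\sqrt2\,\|g\|_2\,x^{j/2}\big\}\le4x^{-j}e^{-dx^2/2}.
\end{equation}
Let $E$ be the part of this set on which the expectation has a given sign, and suppose that $\U(E)>0$. By the Cauchy--Schwarz inequality, \eqref{eq:mehler} and \eqref{eq:cap},
\[
2\|g\|_2^2\,x^j\le\Big\|\frac1{\U(E)}\int_Eg(w\tr X)\,d\U(w)\Big\|_2^2\le\|g\|_2^2\Big\{x^j+\frac{2e^{-dx^2/2}}{\U(E)}\Big\},
\]
which proves \eqref{eq:corr}.

Let $L_*=1+(1-\eta)g_0(Y)$, and call $\langle\phi,L_*\rangle$ the \emph{reference answer} to a query $\phi$. It depends on neither $i$ nor $w$. Write $\chi(s)=1-\eta+\chi_1s+\chi_2(s)$, where $|\chi_1|\le1$, $\|\chi_2\|_2\le1$ and $\chi_2$ is orthogonal to the affine functions. Then
\[
L_{i,w}-L_*=\chi_1S\,g_0(Y)+\chi_2(S)g_0(Y)+i\psi(S)g_1(Y)+i\varrho_w ,
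\]
and this function has $Q$-mean zero. Take its inner product with $\phi-\E_Q\phi$, integrating over $Y$ first, and let $x=d^{\xi-1/2}$. Bound the first term by \eqref{eq:cap}, and the next two by \eqref{eq:corr} with $j=2$ and $j=l$. Outside a set of directions of measure at most $Cd^{\,l}\exp(-d^{2\xi}/2)$, we get for $i=0,1$
\[
|\langle\phi,L_{i,w}-L_*\rangle|\le(\Var_Q\phi)^{1/2}\big(3x\|g_0\|+\sqrt2Kx^{l/2}+n^{-4}\big)\le Cd^{-\xi}(\Var_Q\phi/n)^{1/2}.
\]
By \ref{P1} and \ref{P3}, $\Var_{P_{i,w}}\phi\ge\frac12\Var_Q\phi-1/n$. Hence $\operatorname{tol}_{P_{i,w}}(\phi)\ge\{\Var_Q\phi/(2n)\}^{1/2}$, and outside the exceptional set the reference answer is within half the tolerance under both laws.

Run the estimator on the reference answers. Its queries and its output $\alpha_*$ then depend only on its internal randomness. Apply a union bound over the $\exp(d^\xi)$ queries and Fubini's theorem. We obtain a direction $w$ such that, with probability at least $0.95$, all these answers are within half the tolerance under $P_{0,w}$ and $P_{1,w}$. By \eqref{eq:pure}, for $N$ large they are admissible under both $P_{0,w,N}$ and $P_{1,w,N}$ with probability at least $0.9$.

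Choose $i$ with $\Pp(|\alpha_*-i\delta|\ge\delta/2)\ge1/2$. Under $P_{i,w,N}$, give the reference answer whenever it is admissible and the exact mean otherwise. Then $|\widehat\alpha-\alpha_0|\ge\delta/2$ with probability at least $0.4$.

\paragraph{Proof of (ii).}
Let $T$ have order $D\le d^{1-\xi}$. Write $\E_i$ for expectation when $w\sim\U$ and the sample is drawn from $P_{i,w}$. We claim that
\begin{equation}\label{eq:adv}
|\E_1T-\E_0T|\le(\E_0T^2)^{1/2}.
\end{equation}
Expanding the product of the densities $L_{0,w}+O_w$ gives $\E_1T-\E_0T=\sum_{I\ne\emptyset}a_I$, where
\[
a_I=\int\!\!\int T\prod_{h\in I}O_w(Z_h)\prod_{h\notin I}L_{0,w}(Z_h)\,dQ^{\otimes n}\,d\U(w).
\]
If $|I|>D$, each summand of $T$ omits some index of $I$. Since $\E_QO_w=0$, it follows that $a_I=0$.

Let $|I|=j\le D$. Put $\overline L=\int\prod_{h\notin I}L_{0,w}(Z_h)\,d\U(w)$, and let $\U_I$ be the posterior law of $w$ given $(Z_h)_{h\notin I}$ under hypothesis $0$. Then
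\[
a_I=\int T\,\overline O\,\overline L\,dQ^{\otimes n},\qquad\overline O=\int\prod_{h\in I}O_w(Z_h)\,d\U_I(w).
\]
As $L_{0,w}\ge1/2$, we have $\int T^2\overline L\,dQ^{\otimes n}\le2^j\E_0T^2$. Integrating $\overline O^{\,2}$ first over the observations in $I$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:aI}
a_I^2\le2^j\,\E_0T^2\;\E\langle O_w,O_{w'}\rangle^j .
\end{equation}
In the last expectation $w\sim\U$, the observations $(Z_h)_{h\notin I}$ are drawn from $P_{0,w}$, and then $w'\sim\U_I$.

If these observations were drawn from $Q$ instead, $w'$ would be independent of $w$ and \eqref{eq:cap} would apply. The likelihood ratio between the two experiments is $\prod_{h\notin I}L_{0,w}(Z_h)$, whose second moment is at most $(1+\|g_0\|^2)^n$. Now take $x=d^{-\xi/4}$. By the Cauchy--Schwarz inequality and \ref{P1},
\[
\Pp(|w\tr w'|>x)\le\sqrt2\,\exp\big(Cd^{1-4\xi}-d^{1-\xi/2}/4\big)\le x^{lD},
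\]
where we used $lD\log(1/x)=O(d^{1-\xi}\log d)$. Hence $\E|w\tr w'|^{lj}\le2x^{lj}$, and $x^l\le d^{-4/\xi}\le n^{-4}$. By \ref{P2} and \eqref{eq:mehler},
\[
|\langle O_w,O_{w'}\rangle|\le K^2|w\tr w'|^l+3Kn^{-4}.
\]
Minkowski's inequality gives $\E|\langle O_w,O_{w'}\rangle|^j\le(5K^2n^{-4})^j$. There are at most $n^j$ sets of size $j$, so \eqref{eq:aI} yields
\[
\sum_{I\neq\emptyset}|a_I|\le(\E_0T^2)^{1/2}\sum_{j\ge1}(\sqrt{10}\,K/n)^j,
\]
which proves \eqref{eq:adv}.

If $\E_0T^2\le\delta^2/9$, then \eqref{eq:adv} gives $\E_1T\le2\delta/3$, and so $\E_1(T-\delta)^2\ge\delta^2/9$. In all cases, therefore, the supremum over $i$ and $w$ of $\int(T-i\delta)^2dP_{i,w}^{\otimes n}$ is at least $\delta^2/9$. Applying \eqref{eq:pure} to truncations of $(T-i\delta)^2$ transfers this bound to $\mathcal P$. \qed

\begin{remark}
For $n\ge d^3$, the query bound in case (a) also holds for infinitely differentiable regression functions, with $\alpha_0=\pm\delta$. Replace the indicator in the definition of $\psi$ by a smooth non-negative bump with the same support, and take $r=\pm\delta\psi(w\tr x)$. The two densities are
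\[
1\pm\delta\psi(S)Y+\delta^2\psi^2(S)(Y^2-1)/2,
\]
up to remainders of norm $O(\delta^3)=o(n^{-1/2})$. The proof of (i) applies with $\psi^2/K^2$ in place of $\chi$, and its mean in place of $1-\eta$.
\end{remark}

\end{document}
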